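\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bmo}{\mathbf{m}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Kst}{K_R^{\mathrm{st}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\AAU}{\texttt{DSGD-AAU}}
\newcommand{\ADS}{\texttt{DSGD-ADS}}

\title{The Price of Unknown and Changing Stragglers\\ in Decentralized Learning, up to Universal Constants}
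\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In decentralized learning with adaptive asynchronous updates, an iteration involves only the workers that have finished a gradient. Xiong, Yan, Wang and Li state the rate $\mathcal O(1/\sqrt{NK})$ for $N$ workers and $K$ such iterations. This rate cannot hold for every schedule, and we determine what replaces it. We define an effective number of iterations $K_R$ by summing, over blocks of time, a rank-weighted mean of the workers' gradient counts. We give a decentralized algorithm, \ADS{}, that needs no advance knowledge of who is slow or when, and a lower bound for all randomized algorithms. The two meet at $\Theta(\sigma\sqrt{L\Delta/(NK_R)})$, with no logarithmic gap, whenever speeds are roughly constant inside most blocks. Every schedule with bounded connectivity time has this property at all but a bounded number of dyadic time scales. Compared with the best published guarantees, the number of iterations drops by a factor of up to $\Theta(N)$.
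\end{abstract}

\section{Introduction}

Decentralized SGD trains a model without a server: workers alternate between local gradient steps and averaging with their neighbors \cite{lian17}. If every step waits for everybody, the slowest worker sets the pace. If nobody waits, information becomes stale \cite{lian18}. Xiong et al.\ \cite{xiong} proposed a compromise, \AAU{}, in which the workers that finish first average among themselves. Their main theorem states a linear speedup, that is, a squared gradient norm of order $1/\sqrt{NK}$, after a number of iterations that is exponential in $N$ and in the connectivity time.

Their proof lets all $N$ workers contribute a gradient in every iteration. When some workers are active more often than others, the statement fails (Section~\ref{sec:alg}). The best published guarantees for unequal speeds and non-i.i.d.\ data replace $K$ by the harmonic mean of the workers' gradient counts \cite{tr23,tr24,t25,ringleader}. These are optimal when only the average objective is smooth. In the model of \cite{xiong}, however, every local objective is smooth. We therefore ask: \textit{in this model, how much does a given pattern of stragglers cost, and can workers who do not know the pattern pay only that much?}

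Our contributions are as follows.

$\bullet$ We propose decentralized SGD with adaptive double smoothing (\ADS{}). Each worker filters its own gradients over a window set by its measured speed and its rank among the workers. Under the assumptions of \cite{xiong}, the harmonic mean is replaced by a larger, rank-weighted mean (Theorem~\ref{thm:upper}).

$\bullet$ We prove a lower bound in terms of the same quantity, separately for each schedule (Theorem~\ref{thm:lower}). It covers randomized algorithms that know the schedule and communicate for free.

$\bullet$ The bounds agree up to universal constants on every schedule, at all but a bounded number of time scales (Corollary~\ref{cor:minimax}). For piecewise constant speeds this gives a closed formula for the minimax rate, and a necessary and sufficient condition for linear speedup (Corollary~\ref{cor:phases}).

\section{Background}

\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$ and use $\|\cdot\|$ for Euclidean and operator norms. A bar denotes the average over workers. The sorted entries of $n\in\R^N$ are $n_{(1)}\le\dots\le n_{(N)}$.

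There are $N\ge2$ workers, who want a stationary point of
\[
F(\bw)=\frac1N\sum_{j=1}^NF_j(\bw),\qquad \bw\in\R^d .
\]
They start from a common point $\bw_0$ with $F(\bw_0)-\inf F\le\Delta$.

In iteration $k=0,\dots,K-1$, a set $\cN(k)$ of workers is \emph{active}. Each active worker $j$ obtains one stochastic gradient $g_j(\bw_j)$ from a fresh independent sample. Active workers communicate along a set $\cE_k$ of undirected edges between them. The sequence $(\cN(k),\cE_k)_k$ is the \emph{schedule}. It is arbitrary and fixed; a random schedule independent of the samples is handled by conditioning. In \AAU{}, each active worker takes a gradient step of size $\eta$ and then averages with its active neighbors, using a consensus matrix $\mathbf P(k)$.

For a vector $n$ of positive gradient counts, define the \emph{effective count}
\begin{equation}\label{eq:gamma}
\Gamma(n)=\Bigg(\frac1N\sum_{j=1}^N\Big(\frac jN\Big)^{1/3}n_{(j)}^{-2/3}\Bigg)^{-3/2}.
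\end{equation}
The factor $(j/N)^{1/3}$ discounts the slowest workers. The function $\Gamma$ is monotone and homogeneous of degree one, and it lies between the harmonic mean of $n$ and $2\max_jn_j$ (Lemma~\ref{lem:gamma}).

\section{\ADS{}}\label{sec:alg}

We first explain why the algorithm has to change. Take three workers and activate the pairs $\{1,2\}$ and $\{1,3\}$ alternately, with averaging weights $1/2$. Let $F_1(w)=(w-2)^2/2$ and $F_2(w)=F_3(w)=(w+1)^2/2$. Use exact gradients and start at the minimizer $0$ of $F$. Under \AAU{}, the parameter $a_k$ of worker 1 satisfies
\[
a_{k+1}=(1-\eta)\frac{a_k+a_{k-1}}2+\frac\eta2,\qquad a_0=a_{-1}=0 .
\]
For every $\eta\in(0,1)$, all three parameters converge to $1/2$, where $|F'|^2=1/4$. The main theorem of \cite{xiong} would give the bound $\mathcal O(\eta)$. This is the objective inconsistency known from federated learning \cite{fednova}.

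We therefore give every worker one step per epoch, whatever its speed. A slow worker then has a noisy gradient, which it must average over many epochs. Averaging causes lag, and with ordinary momentum the lags of different workers can add up. We use double exponential smoothing \cite{brown}, which cancels linear trends:
\begin{equation}\label{eq:filter}
\bu_j^t=(1-\alpha_j)\bu_j^{t-1}+\alpha_j\bg_j^t,\qquad
\bv_j^t=(1-\alpha_j)\bv_j^{t-1}+\alpha_j\bu_j^t,\qquad
\bmo_j^t=2\bu_j^t-\bv_j^t .
\end{equation}

Time is divided into \emph{frames} of $R$ iterations and \emph{blocks} of $4T$ frames. A block thus has $H=4TR$ iterations.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: one block of \ADS{} at worker $j$.}
\begin{enumerate}
\item Save $\bw_j$ and hold it fixed during frames $1,\dots,T$. Let $\bg_j^{-1}$ be the mean of the gradients obtained. Set $\bu_j^{-1}=\bv_j^{-1}=\bg_j^{-1}$.
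\item Let the \emph{quota} $b_j$ be half the number of activations of $j$ in frame 1. Rank the quotas in increasing order, breaking ties by index, and set
\[
\eta=\frac{\Gamma(b)}{16LR},\qquad
\alpha_j=\min\bigg\{1,\ 8L\eta\Big(\frac{\operatorname{rank}(j)\,b_j}{N\,\Gamma(b)}\Big)^{1/3}\bigg\}.
\]
\item Run epochs $t=0,\dots,T-1$, of two frames each.
\begin{enumerate}
\item In the first frame, hold $\bw_j$ fixed and let $\bg_j^t$ be the mean of the gradients obtained. Apply \eqref{eq:filter} and set $\bw_j\leftarrow\bw_j-\eta\bmo_j^t$.
\item In each iteration $k$ of the second frame, set $\bw_j\leftarrow\sum_i\bw_iP_{i,j}(k)$.
\end{enumerate}
\item If some worker $i$ had fewer than $b_i$ activations in one of the first $3T$ frames, restore the saved $\bw_j$. Otherwise the block is \emph{kept}.
\end{enumerate}
\hrule\medskip

Section~\ref{sec:real} explains how to carry out these steps using only active workers and edges.

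\section{Convergence Analysis}

\subsection{Assumptions}

We use the five assumptions of \cite{xiong}, writing $\sigma$ for their $\sigma_L$.

\begin{assumption}[Metropolis weights]\label{as:1}
For $\{i,j\}\in\cE_k$, $P_{i,j}(k)=1/(1+\max\{\deg_k i,\deg_k j\})$. The other off-diagonal entries are zero, and each row sums to one.
\end{assumption}
\begin{assumption}[Connectivity time]\label{as:2}
For each $i\ge0$, the edges $\cE_{iB}\cup\dots\cup\cE_{(i+1)B-1}$ connect all workers.
\end{assumption}
\begin{assumption}[Smoothness]\label{as:3}
Each $\nabla F_j$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Unbiasedness]\label{as:4}
$\E g_j(\bw)=\nabla F_j(\bw)$ for all $j$ and $\bw$.
\end{assumption}
\begin{assumption}[Variance and heterogeneity]\label{as:5}
There are $\sigma,\varsigma>0$ such that $\E\|g_j(\bw)-\nabla F_j(\bw)\|^2\le\sigma^2$ and $\|\nabla F_j(\bw)-\nabla F(\bw)\|\le\varsigma$ for all $j$ and $\bw$.
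\end{assumption}

Let $\beta$ be a lower bound on the positive entries of the matrices $\mathbf P(k)$; one can always take $\beta=1/N$. By Assumption~\ref{as:2}, every worker is active at least once in each of the windows of length $B$.

\subsection{Convergence Analysis for \ADS{}}

Let $B$ divide $R$ and let $H$ divide $K$. Write $n^s_j$ for the number of activations of worker $j$ in block $s$. A block is \emph{steady} if, for each worker, its activation counts in any two frames of the block differ by a factor of at most two. Speeds may differ arbitrarily between workers and between blocks. Define
\[
K_R=\sum_{s=1}^{K/H}\Gamma(n^s),\qquad
\Kst=\sum_{s\text{ steady}}\Gamma(n^s),\qquad
\Delta_R=\frac{\sigma^2K_R}{NLR^2}.
\]
Then $K/B\le K_R\le2K$.

As in \cite{xiong}, we measure the gradient at the network average. Let $\hat\bw$ be this average at the start of a random epoch of a kept block, drawn with probability proportional to its step size.

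\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:1}--\ref{as:5} hold, let $T\ge2B$, and let
\begin{equation}\label{eq:R}
R\ge\frac{4BN^2}{\beta}\ln\Big(128N\sqrt{BTR}\,\big(1+\varsigma/\sigma\big)\Big).
\end{equation}
On every schedule with $\Kst>0$, \ADS{} satisfies
\[
\E\|\nabla F(\hat\bw)\|^2\le\frac{512\,L\Delta R}{\Kst}+\frac{37\,\sigma^2}{NR}.
\]
\end{theorem}

\begin{remark}
For a small target $\varepsilon$, take $R\approx\sigma^2/(N\varepsilon)$. This choice does not involve the workers' speeds. The error is $\mathcal O(\varepsilon)$ as soon as $\Kst\ge L\Delta\sigma^2/(N\varepsilon^2)$. The topology and $\varsigma$ enter only through \eqref{eq:R}.

If everybody is always active, then $\Kst\ge K$. For fixed $L,\Delta,\sigma,\varsigma$, the rate $1/\sqrt{NK}$ then holds after $\tilde{\mathcal O}(N^5B^2\beta^{-2})$ iterations. The threshold in \cite{xiong} contains the factor $\beta^{-2NB}$.

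If few blocks are steady, one can use the fixed quotas $b_j=R/B$ instead. Every block is then kept, and the same proof gives the bound with $K/B$ in place of $\Kst$.
\end{remark}

The key to the proof is that the lag error of worker $j$ is concentrated near the frequency $\alpha_j$. Workers with very different windows therefore make nearly orthogonal errors over time, however their gradients vary. This produces the rank weights in \eqref{eq:gamma}.

The next theorem shows that these weights cannot be improved. Here an \emph{algorithm} is any randomized procedure in which each active worker makes one oracle query per iteration. The query points and the output $\hat\bw$ may depend on the whole schedule and on all earlier answers to all workers.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_*>0$ with the following property. Fix any schedule satisfying Assumption~\ref{as:2}. Let $T\ge N^2B$, $R\ge N\sigma^2/\varsigma^2$ and $\Delta\ge\Delta_R$. In a sufficiently large dimension, every algorithm has an instance satisfying Assumptions~\ref{as:3}--\ref{as:5} and $F(\bw_0)-\inf F\le\Delta$ on which
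\[
\E\|\nabla F(\hat\bw)\|^2\ge c_*\frac{\sigma^2}{NR}.
\]
\end{theorem}

For a given schedule, let $\mathsf{Err}$ be the smallest worst-case value of $\E\|\nabla F(\hat\bw)\|^2$ that an algorithm can achieve, over instances of all dimensions. Call $R$ \emph{regular} if $\Kst\ge K_R/2$.

\begin{corollary}\label{cor:minimax}
\textup{(a)} Let $R$ be regular, let $R$ and $T$ satisfy the conditions of both theorems, and let $\Delta_R\le\Delta\le8\Delta_R$. Then, with universal constants,
\[
\mathsf{Err}=\Theta\bigg(\sigma\sqrt{\frac{L\Delta}{NK_R}}\bigg),
\]
and \ADS{} attains this rate.

\textup{(b)} Let $T$ and $K/B$ be powers of two. On every schedule satisfying Assumption~\ref{as:2}, at most $64NTB^3\log_2(4T)$ of the frame lengths $R=2^iB\le K/(4T)$ are not regular.
\end{corollary}

With $T=\Theta(N^2B)$, the number of excluded scales is bounded independently of $K$ and of the schedule. The bound is large, so part (b) is of asymptotic interest. For piecewise constant speeds there are no exceptional scales to avoid.

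\begin{corollary}\label{cor:phases}
Let Assumptions~\ref{as:1}--\ref{as:5} hold. Suppose the schedule consists of $P$ phases of lengths $K^{(1)},\dots,K^{(P)}$, with rate vectors $r^{(p)}\in[1/B,1]^N$. That is, in any $k$ consecutive iterations of phase $p$, the number of activations of worker $j$ is within a fixed constant of $kr_j^{(p)}$. With $P,N,B,L,\Delta,\sigma,\varsigma$ fixed, for all large $K$,
\[
\mathsf{Err}=\Theta\bigg(\sigma\sqrt{\frac{L\Delta}{NK_*}}\bigg),\qquad
K_*=\sum_{p=1}^PK^{(p)}\,\Gamma(r^{(p)}),
\]
with universal constants. In particular, linear speedup is achievable if and only if $K_*=\Omega(K)$.
\end{corollary}

\section{Realization of \ADS{}}\label{sec:real}

\textbf{Updates.} As in \cite{xiong}, active workers know the iteration counter. A worker performs the update of Step 3(a) at its first activation in the following frame, before it averages. Nobody reads its parameter in between, so the iterates are those of Algorithm 1.

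\textbf{Coordination.} Under flooding, a message reaches at least one new worker in every window of Assumption~\ref{as:2} until all have it. Since $R\ge NB$, one frame suffices. The quotas are flooded in frame 2. A bit reporting a missed quota is flooded in frame $3T+1$ and acted on in frame $3T+2$.

\textbf{Cost.} A message holds one parameter vector or at most $N$ counts. A worker stores $\mathcal O(d+N)$ numbers.

\section{Examples}\label{sec:ex}

\textbf{A few very slow workers.} Let $q$ workers have rate $(q/N)^2$ and the others rate one. Then $\Gamma^{-2/3}\le2$, so linear speedup holds. The harmonic mean of the rates is at most $q/N$. Guarantees based on it therefore need $\Omega(N/q)$ times more iterations.

\textbf{Many speed classes.} For $r_j=(j/N)^2$ we get $\Gamma(r)=(\sum_j1/j)^{-3/2}=\Theta((\log N)^{-3/2})$. The power mean of exponent $-1/2$ is $\Theta((\log N)^{-2})$. Larger exponents give $\Theta(1)$, and smaller ones give a negative power of $N$. Hence no power mean of the speeds describes the minimax rate.

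\textbf{Changing stragglers.} Let half of the workers have rate $1/B$ and the others rate one. If the halves exchange roles every $B$ iterations, all long-run rates are at least $1/2$ and $K_*=\Theta(K)$. If they exchange roles only once, at time $K/2$, then $K_*=\Theta(K/B)$. Each worker computes the same number of gradients in both schedules, yet the optimal errors differ by a factor $\Theta(\sqrt B)$.

\section{Related Work}

With full participation, Koloskova et al.\ \cite{koloskova} proved rates for changing topologies that are polynomial in the mixing time. Repeated gossip combined with minibatches gives nearly optimal rates on fixed \cite{lu,yuan} and changing \cite{huang} networks. Our alternation of sampling and mixing comes from these works, and we claim nothing new for full participation. Even et al.\ \cite{even} analyze asynchronous decentralized SGD. For non-i.i.d.\ data they either use i.i.d.\ participation, with the objective weighted accordingly, or incur an additive error of order $\varsigma^2$.

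\textbf{\textit{Closest results.}} Malenia SGD of Tyurin and Richt\'arik \cite{tr23}, its decentralized counterpart Amelie SGD \cite{tr24}, and Ringleader ASGD \cite{ringleader} have leading complexity $L\Delta\sigma^2/(N\varepsilon^2)$ times the arithmetic mean of the computation times. In terms of rates, this is the harmonic mean. Changing speeds are treated in \cite{t25,ringleader}. These methods need weaker assumptions than ours. The lower bounds that match them constrain only the smoothness of $F$, so they do not conflict with Theorem~\ref{thm:upper}. Similarly, the lower bound of Chen et al.\ \cite{chen} for unequal noise levels allows $NL$-smooth local functions. Tyurin \cite{t26} examines whether further assumptions can close the gap between heterogeneous and homogeneous complexities.

\textbf{\textit{Techniques.}} The filter \eqref{eq:filter} is classical in forecasting \cite{brown}. Treating momentum as a gradient estimator that trades lag against variance follows \cite{cutkosky}, and near-orthogonality of frequency bands is the Littlewood--Paley principle. Our lower bound borrows hidden random directions and soft projection from Carmon et al.\ \cite{carmon}. It borrows the Bernoulli oracle and a smoothed progress indicator from Arjevani et al.\ \cite{arjevani}. The new ingredient is a periodic coordinate shared by all speed classes, which couples their subproblems. Corollary~\ref{cor:minimax}(b) uses a standard energy increment argument.

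\section{Conclusion}

Under the assumptions of \cite{xiong}, the cost of stragglers is given by the rank-weighted mean \eqref{eq:gamma}, accumulated over time. A decentralized algorithm attains this cost without knowing the speeds. We have not determined the rate at irregular scales, and we do not claim that the mixing requirement \eqref{eq:R} is optimal.

\appendix
\section{Proofs of Main Results}

Auxiliary symbols are local to each subsection.

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\varepsilon=\sigma^2/(NR)$, $\rho=\exp(-\beta R/(4BN^2))$ and $\delta=\rho\sqrt{NT}$. Condition \eqref{eq:R} gives
\begin{equation}\label{eq:delta}
\delta(\sigma+\varsigma)\le\frac{\sqrt\varepsilon}{128\sqrt B},\qquad\text{and hence}\qquad \delta\le\frac1{128\sqrt B}.
\end{equation}
The quotas, the step sizes and the set of kept blocks depend only on the schedule. A block that is not kept changes nothing. Fix a kept block and number the workers so that $b_1\le\dots\le b_N$. We have $R/(2B)\le b_j\le R$, so Lemma~\ref{lem:gamma} gives
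\[
\frac1{32B}\le L\eta\le\frac18 .
\]

Let $\bw_j^t$ be the parameter after $t$ epochs. The consensus matrices are doubly stochastic, so $\bar\bw^{t+1}=\bar\bw^t-\eta\bar\bmo^t$. For a random sequence $\mathbf a$, put $\tn{\mathbf a}^2=\frac1T\sum_{t=0}^{T-1}\E\|\mathbf a^t\|^2$. Define
\[
G=\tn{\nabla F(\bar\bw)},\qquad \mu=\tn{\bar\bmo},\qquad
d_t^2=\frac1N\sum_j\E\|\bw_j^t-\bar\bw^t\|^2,\qquad d_*=\max_{t<T}d_t .
\]
These are finite, by induction over the epochs.

With the convention $\bw_j^{-1}=\bw_j^0$, write $\bg_j^t=\bh_j^t+\bc_j^t+\xi_j^t$ for $t\ge-1$. Here $\bh_j^t=\nabla F_j(\bar\bw^t)$, $\bc_j^t=\nabla F_j(\bw_j^t)-\bh_j^t$, and $\xi_j^t$ is the sampling noise. Let $\cF_j$ be the linear map $\bg_j\mapsto\bmo_j$. Then
\begin{equation}\label{eq:split}
\bmo_j-\bh_j=\be_j+\cF_j\bc_j+\cF_j\xi_j,\qquad \be_j:=\cF_j\bh_j-\bh_j .
\end{equation}

\textbf{Lag.} The $\alpha_j$ are nondecreasing, and $\sum_jj^{1/3}b_j^{-2/3}=N^{4/3}\Gamma(b)^{-2/3}$. Substituting the definition of $\alpha_j$ gives
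\begin{equation}\label{eq:Q}
Q:=\frac1{N^2}\sum_{i,j}\frac1{(\alpha_i+\alpha_j)^2}
\le\frac1{N^2}\sum_j\frac{2j-1}{\alpha_j^2}\le1+\frac1{32L^2\eta^2},
\qquad
\sum_j\frac{\alpha_j}{b_j}\le\frac{8L\eta N}{\Gamma(b)}=\frac N{2R}.
\end{equation}
In particular $L^2\eta^2Q\le1/16$. We have $\bh_j^0=\bh_j^{-1}$ and $\|\bh_j^{t+1}-\bh_j^t\|\le L\eta\|\bar\bmo^t\|$. Applying Lemma~\ref{lem:filter}(ii) on each sample path gives
\begin{equation}\label{eq:lag}
\tn{\bar\be}\le\frac\mu4,\qquad \frac1N\sum_j\tn{\be_j}^2\le\frac{N\mu^2}{16}.
\end{equation}

\textbf{Noise.} The vectors $\xi_j^t$ are pairwise orthogonal in $L^2$. Since the block is kept, $\E\|\xi_j^t\|^2\le\sigma^2/b_j$ for $t\ge0$, and $\E\|\xi_j^{-1}\|^2\le\sigma^2/(Tb_j)$. Each of these second moments is also at most $\sigma^2$. Lemma~\ref{lem:filter}(i), \eqref{eq:Q} and $Tb_j\ge R$ give
\begin{equation}\label{eq:noise}
\tn{\tfrac1N\textstyle\sum_j\cF_j\xi_j}^2\le\frac{\sigma^2}{N^2}\sum_j\frac{4\alpha_j+1/T}{b_j}\le4\varepsilon,
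\qquad \tn{\cF_j\xi_j}\le3\sigma .
\end{equation}

\textbf{Consensus.} By smoothness and Lemma~\ref{lem:filter}(i),
\begin{equation}\label{eq:cons}
\Big(\frac1N\sum_j\tn{\cF_j\bc_j}^2\Big)^{1/2}\le2Ld_*+Ld_0\le3Ld_* .
\end{equation}
Let $M^2=\frac1N\sum_j\tn{\bmo_j-\nabla F(\bar\bw)}^2$. Equations \eqref{eq:split}--\eqref{eq:cons} and Assumption~\ref{as:5} yield
\[
M\le\sqrt N\mu/4+3Ld_*+3\sigma+\varsigma .
\]
Subtracting a common vector from all workers does not change their disagreement. Lemma~\ref{lem:mix} therefore gives $d_{t+1}\le\rho(d_t+\eta\sqrt TM)$. Since $\rho\le1/2$ and $L\eta\le1/8$,
\[
Ld_t\le\rho^tLd_0+Y,\qquad Y:=\rho\sqrt TM/4 .
\]
Inserting the bound on $M$ gives $Y\le\frac\delta4(\mu/4+3Ld_0+3Y+3\sigma+\varsigma)$. Thus $Y\le\delta U$, where $U=\mu+Ld_0+\sigma+\varsigma$, and
\begin{equation}\label{eq:d}
Ld_*\le Ld_0+\delta U,\qquad Ld_T\le2\delta U .
\end{equation}

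\textbf{Descent.} Average \eqref{eq:split} over $j$ and use \eqref{eq:delta} and \eqref{eq:lag}--\eqref{eq:d}:
\[
\tn{\bar\bmo-\nabla F(\bar\bw)}\le\frac\mu4+3Ld_*+2\sqrt\varepsilon\le\frac\mu2+4Ld_0+3\sqrt\varepsilon .
\]
The square of the right side is at most $\mu^2/2+64L^2d_0^2+36\varepsilon$. Smoothness gives
\[
2F(\bar\bw^{t+1})\le2F(\bar\bw^t)-\eta\|\nabla F(\bar\bw^t)\|^2-\eta(1-L\eta)\|\bar\bmo^t\|^2+\eta\|\bar\bmo^t-\nabla F(\bar\bw^t)\|^2 .
\]
Summing over $t$ and using $L\eta\le1/8$, we obtain
\begin{equation}\label{eq:desc}
\eta T\big(G^2+\tfrac38\mu^2-36\varepsilon\big)\le2\E F(\bar\bw^0)-2\E F(\bar\bw^T)+8TLd_0^2 .
\end{equation}
By \eqref{eq:d}, \eqref{eq:delta} and $1/L\le32B\eta$,
\begin{equation}\label{eq:dT}
16TLd_T^2\le\frac{192T\delta^2}{L}\big(\mu^2+L^2d_0^2+(\sigma+\varsigma)^2\big)
\le\tfrac38\eta T\mu^2+8TLd_0^2+\eta T\varepsilon .
\end{equation}
Let $\mathcal V_t=2\E F(\bar\bw^t)+16TLd_t^2$. Adding \eqref{eq:desc} and \eqref{eq:dT} gives
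\[
\eta T(G^2-37\varepsilon)\le\mathcal V_0-\mathcal V_T .
\]
This telescopes over the kept blocks, and the initial disagreement is zero. Writing $\eta_s$ for the step size of block $s$,
\[
\E\|\nabla F(\hat\bw)\|^2\le\frac{2\Delta}{T\sum_{s\text{ kept}}\eta_s}+37\varepsilon .
\]
A steady block is kept and has $n_j^s\le16Tb_j$ for all $j$. Hence $T\eta_s\ge\Gamma(n^s)/(256LR)$, and the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

The instance has one \emph{stage} for each block $s=1,\dots,S$, where $S=K/H$. A stage contains many hidden directions, called keys. Its gradient stays large until a constant weighted fraction of its keys is found, and block $s$ contains too few samples to find that many. The oracle says nothing about a stage until enough keys of the preceding one are known.

Take $\bw_0=0$. We will choose large universal constants $C_0,C_1$ and then a small universal constant $c$. The letter $C$ denotes universal constants independent of these three. Set
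\[
A^2=\frac{c\sigma^2}{NR},\qquad L_0=\frac L{C_0},\qquad \ell=\frac{4NA}{L_0},\qquad
\Gamma_s=\Gamma(n^s),\qquad Z_s=\frac{A\Gamma_s}{8cLR}.
\]
Since $\Gamma_s\ge H/B\ge N^2R$,
\begin{equation}\label{eq:Z}
\frac{L_0}{AZ_s}\le\frac{128\,cC_0}{\ell^2},\qquad\text{and}\qquad Z_s\ge2\ell\ \text{ for small }c .
\end{equation}

\textbf{Step 1: speed levels.} Fix a stage $s$; we omit $s$ from the level parameters. Rank the workers by increasing $n_j^s$. For $g=0,\dots,\lfloor\log_2N\rfloor$, level $g$ consists of the ranks in $(2^{g-1},2^g]$. The remaining workers have no level. Let $p_g$ be the fraction of workers in level $g$, and let $\nu_g=n^s_{(2^g)}$. Then $p_g\ge1/N$, $2^g\le2Np_g$ and $\sum_gp_g\le1$. A worker of level $g$ makes at most $\nu_g$ queries in block $s$.

Put $\Sigma=\sum_g(p_g^2/\nu_g)^{2/3}$ and $a_g=(p_g^2/\nu_g)^{1/3}/\sqrt\Sigma$. Grouping the ranks in \eqref{eq:gamma} into the intervals $[2^g,2^{g+1})$ gives $\Gamma_s^{-2/3}\le2^{5/3}\Sigma$. Therefore
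\begin{equation}\label{eq:a}
\sum_ga_g^2=1,\qquad \frac{\nu_ga_g^3}{p_g^2}=\Sigma^{-3/2}\le6\Gamma_s .
\end{equation}
Let $\ell_g^0=A(a_g/p_g+1)/L_0$, $M_g=\lfloor Z_s/\ell_g^0\rfloor$ and $\ell_g=Z_s/M_g$. Then $M_g\ge2$, and
\begin{equation}\label{eq:ell}
\ell_g^0\le\ell_g\le2\ell_g^0\le\ell,\qquad A/\ell_g\le L_0,\qquad Aa_g/\ell_g\le p_gL_0 .
\end{equation}

\textbf{Step 2: one stage.} Fix a smooth $\varphi:\R\to[0,1]$ that equals one on $[0,1]$ and is supported in $[-1/4,5/4]$. Let $I=\int\varphi\le3/2$ and $\delta=\min\{1/8,\,1/(16\|\varphi'\|_\infty)\}$. Fix smooth functions $\tau,\chi,\psi$, with bounded first and second derivatives, such that:
\begin{itemize}
\item $\tau(y)=y$ for $y\le1/4$, and $\tau\le1$;
\item $\chi(y)=y$ for $|y|\le\delta$, and $|\chi|\le2\delta$;
\item $\psi$ is nondecreasing, zero for $y\le\delta$, and one for $y\ge1/4$.
\end{itemize}
Let $\varphi_g$ be the $M_g$-periodic extension of $\varphi$. Let $\omega_g$ be the periodic function with $\omega_g'=\varphi_g-I/M_g$ and minimum zero, so that $0\le\omega_g\le2$. Define
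\[
r_g(t,y)=\tau(y)-(1-\varphi_g(t))\chi(y)+\omega_g(t)\psi(y).
\]
Then $r_g\le4$, and
\begin{equation}\label{eq:flat}
r_g(t,y)=\varphi_g(t)\,y\qquad\text{for }|y|\le\delta .
\end{equation}

Let $m=256S$. The stage has a scalar variable $z$. For each level $g$ and each position $i\in\{0,\dots,M_g-1\}$, it has $m$ \emph{keys}. Key $\kappa$ has a variable $x_\kappa\in\R^D$ and a \emph{secret} $u_\kappa$. The secrets are independent, uniformly random standard basis vectors. Below, $g$ and $i$ are the level and position of $\kappa$. With $\Lambda(X)=\sqrt{1+\|X\|^2}$, put
\[
X_\kappa=\sqrt m\,x_\kappa/\ell_g,\qquad y_\kappa=\langle u_\kappa,\nabla\Lambda(X_\kappa)\rangle\in(-1,1),\qquad t_\kappa=z/\ell_g-i .
\]
Summing over the keys of the stage, define
\begin{align*}
f_s&=\sum_\kappa\frac{Aa_g\ell_g}{m}\Big[\Lambda(X_\kappa)-1-a_g\,r_g(t_\kappa,y_\kappa/a_g)\Big],\\
V_s&=\sum_\kappa V_\kappa,\qquad V_\kappa=-\frac{Aa_g\ell_g}{m}\,\varphi_g(t_\kappa)\,y_\kappa,\\
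\pi_s&=\sum_\kappa\frac{a_g^2}{mM_g}\,\psi(y_\kappa/a_g).
\end{align*}
Let $V_{s,g}$ be the part of $V_s$ that comes from level $g$. We call $a_g^2/(mM_g)$ the \emph{weight} of $\kappa$; the weights sum to one. A key is \emph{live} if $t_\kappa\in[-1/4,5/4]$ modulo $M_g$, and \emph{current} if $t_\kappa\in[0,1)$ modulo $M_g$. At any point, each level has exactly $m$ current keys and at most $2m$ live ones.

We claim that
\begin{equation}\label{eq:stage}
\pi_s\le1/16\quad\Longrightarrow\quad\|\nabla f_s\|\ge A/4 .
\end{equation}
Call a key \emph{open} if $y_\kappa/a_g\ge1/4$. Let $o_g$ be the fraction of the current keys of level $g$ that are open, and let $o=\sum_ga_g^2o_g$. We have $\partial_tr_g=\varphi_g'\chi+(\varphi_g-I/M_g)\psi$. At most $m$ keys per level have $\varphi_g'\ne0$, and $|\varphi_g'\chi|\le1/8$. Hence
\[
-\partial_zf_s=\sum_\kappa\frac{Aa_g^2}{m}\,\partial_tr_g\ge A\Big(o-\frac18-\frac32\pi_s\Big)\ge A\Big(o-\frac14\Big).
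\]
This proves \eqref{eq:stage} if $o\ge1/2$.

For a current key that is not open, $\theta:=\partial_yr_g\ge1$ and $y_\kappa\le1/4$. Also
\[
\nabla_{x_\kappa}f_s=\frac{Aa_g}{\sqrt m}\big(\nabla\Lambda-\theta\,\nabla^2\Lambda\,u_\kappa\big).
\]
We use $\|\nabla\Lambda\|^2=1-\Lambda^{-2}$, $\nabla^2\Lambda\succeq\Lambda^{-3}\mathbf I$ and $\nabla^2\Lambda\,\nabla\Lambda=\Lambda^{-3}\nabla\Lambda$. With $h=\theta\Lambda^{-3}$, they give
\[
\|\nabla\Lambda-\theta\nabla^2\Lambda\,u_\kappa\|^2\ge1-\Lambda^{-2}+h^2-\frac h2\ge\frac78-\Lambda^{-2}+\frac{\Lambda^{-6}}2\ge\frac14 .
\]
Here we used $h/2\le h^2/2+1/8$ and $x-x^3/2<5/8$ on $[0,1]$. Thus $\|\nabla f_s\|^2\ge A^2(1-o)/4$, which proves \eqref{eq:stage} if $o<1/2$.

\textbf{Step 3: derivative bounds.} The first three derivatives of $\Lambda$ are bounded in operator norm, independently of $D$. The $xx$ part of $\nabla^2f_s$ is block diagonal, with blocks of norm at most $CA/\ell_g$. The $zx_\kappa$ part has norm at most $CAa_g/(\ell_g\sqrt m)$ for a live key, and at most $1/M_g$ times this bound for any other key. Only live keys contribute to the $zz$ entry. So level $g$ contributes at most $CAa_g/\ell_g$ to the $zx$ and $zz$ parts. By \eqref{eq:ell},
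\begin{equation}\label{eq:fs}
\|\nabla^2f_s\|\le CL_0 .
\end{equation}
The same count gives $\|\nabla^kV_{s,g}\|\le CAa_g\ell_g^{1-k}$ for $k=0,1,2$. Consequently
\begin{equation}\label{eq:V}
\|\nabla^kV_{s,g}\|/p_g\le CL_0\ell^{2-k},\qquad \|\nabla^kV_s\|\le CL_0\ell^{2-k},\qquad
|V_s|\le2A\sum_ga_g\ell_g\le2A\ell .
\end{equation}
The last inequality uses $\sum_g(a_g^2/p_g+a_g)\le2N$.

The gradient of $\pi_s$ in $x_\kappa$ has norm at most $Ca_g/(\sqrt mZ_s)$. Its Hessian is block diagonal, with blocks of norm at most $C/(Z_s\ell_g)$. Hence $\|\nabla\pi_s\|^2+\|\nabla^2\pi_s\|\le CL_0/(AZ_s)$.

Fix a smooth $\gamma:\R\to[0,1]$ that is zero on $(-\infty,1/32]$ and one on $[1/16,\infty)$. Like any nonnegative function with bounded second derivative, it satisfies $(\gamma')^2\le2\|\gamma''\|_\infty\gamma$. Put $\gamma_s=\gamma(\pi_s)$ and $\gamma_0=1$. By \eqref{eq:Z}, for small $c$,
\begin{equation}\label{eq:gate}
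\|\nabla\gamma_s\|\le\frac{\sqrt{\gamma_s}}{16\ell},\qquad\|\nabla^2\gamma_s\|\le\frac1{\ell^2}.
\end{equation}

\textbf{Step 4: the instance.} Different stages use disjoint variables. Define
\[
F=\sum_{s=1}^S\big[f_s-(1-\gamma_{s-1})V_s\big],\qquad
\lambda_s=\gamma_{s-1}\Big(1-\gamma\Big(\sum_{i=s}^S\gamma_i\Big)\Big).
\]
Let $\mathcal K_{s,j}$ be the set of keys of stage $s$ in the level of worker $j$; it is empty if $j$ has no level. Put $q_g=\min\{1,\,C_1A^2a_g^2/(p_g^2\sigma^2)\}$. At each query, worker $j$ draws independent coins $\xi_\kappa\sim\mathrm{Bernoulli}(q_g)$ and returns the gradient of
\begin{equation}\label{eq:sample}
F+\sum_{s=1}^S\lambda_s\bigg(\sum_{\kappa\in\mathcal K_{s,j}}\frac{\xi_\kappa V_\kappa}{p_gq_g}-V_s\bigg).
\end{equation}
Let $F_j$ be the expectation of \eqref{eq:sample} over the coins. Then $\frac1N\sum_jF_j=F$ and Assumption~\ref{as:4} holds. We now verify the other properties, for every value of the secrets.

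\emph{Gap.} We have $F(0)=0$, $f_s\ge-4AZ_s$ and $|V_s|\le AZ_s$. So $F(0)-\inf F\le5A\sum_sZ_s=\frac58\Delta_R\le\Delta$.

\emph{Smoothness and heterogeneity.} Fix a point and a unit direction $v=(v_1,\dots,v_S)$, split by stages, and put $v_0=0$. Let $\partial$ denote differentiation along $v$. Let $\mathcal I=\{s:\sum_{i\ge s}\gamma_i<1\}$. For $s\notin\mathcal I$, $\lambda_s$ vanishes near the point. Since $\mathcal I$ is a final segment of $[S]$, we have $\sum_{s\in\mathcal I}\gamma_{s-1}\le2$. By \eqref{eq:gate} and Cauchy--Schwarz, for $k=0,1,2$,
\[
\sum_{s\in\mathcal I}|\partial^k\gamma_{s-1}|\le2\ell^{-k},\qquad\text{and}\qquad
\Big|\partial^k\sum_{i\ge s}\gamma_i\Big|\le\ell^{-k}\quad(s\in\mathcal I).
\]
The chain and product rules now give
\begin{equation}\label{eq:lambda}
\sum_s|\partial^k\lambda_s|\le C\ell^{-k},\qquad
\sum_s\big(\lambda_s^2+\ell^2\|\nabla\lambda_s\|^2\big)\le C\sum_{s\in\mathcal I}\gamma_{s-1}\le C .
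\end{equation}
Together with \eqref{eq:V}, this yields $|\partial^k(F_j-F)|\le CL_0\ell^{2-k}$. By \eqref{eq:fs}--\eqref{eq:gate},
\[
|\partial^2F|\le CL_0\sum_s(\|v_{s-1}\|+\|v_s\|)^2\le CL_0 .
\]
So Assumption~\ref{as:3} holds for large $C_0$. Moreover, $\|\nabla F_j-\nabla F\|\le CNA=C\sigma\sqrt{cN/R}\le\varsigma$ for small $c$.

\emph{Variance.} Only live keys with $q_g<1$ contribute. For these,
\[
\frac{\|\nabla(\lambda_sV_\kappa)\|^2}{p_g^2q_g}
\le\frac{CA^2a_g^2}{m\,p_g^2q_g}\big(\lambda_s^2+\ell^2\|\nabla\lambda_s\|^2\big)
=\frac{C\sigma^2}{mC_1}\big(\lambda_s^2+\ell^2\|\nabla\lambda_s\|^2\big).
\]
Each $\mathcal K_{s,j}$ has at most $2m$ live keys. By \eqref{eq:lambda}, the variance is at most $C\sigma^2/C_1$. So Assumption~\ref{as:5} holds for large $C_1$.

\emph{Large gradient.} Suppose $\pi_S\le1/16$, and let $s$ be the first stage with $\pi_s\le1/16$. Then $\gamma_{s-1}=1$. The gradient of $F$ in the variables of stage $s$ is $\nabla f_s+V_{s+1}\nabla\gamma_s$, where $V_{S+1}=0$. By \eqref{eq:stage}, \eqref{eq:V} and \eqref{eq:gate},
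\begin{equation}\label{eq:large}
\pi_S\le1/16\quad\Longrightarrow\quad\|\nabla F\|\ge A/8 .
\end{equation}

\textbf{Step 5: what the algorithm learns.} During block $s$, declare all keys of earlier stages \emph{known} and all keys of later stages unknown. A key of stage $s$ becomes known when, during block $s$, a worker of its level queries a point where it is live and its coin equals one. Call a query point, or the output, \emph{blind} if $|y_\kappa|<\delta a_g$ for every key that is unknown when the point is chosen.

Consider a blind query in block $s$, made while the known keys of stage $s$ have total weight below $1/32$. Then $\gamma_i=0$ near the point for all $i\ge s$. Near the point, \eqref{eq:sample} equals
\begin{equation}\label{eq:ideal}
(\text{terms involving only stages }i<s)+\sum_{i\ge s}(f_i-V_i)+\gamma_{s-1}\sum_{\kappa\in\mathcal K_{s,j}}\frac{\xi_\kappa V_\kappa}{p_gq_g}.
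\end{equation}
By \eqref{eq:flat}, an unknown key contributes only $Aa_g\ell_g(\Lambda(X_\kappa)-1)/m$ to $f_i-V_i$. The answer is therefore given by a formula in the query, the coins, and the secrets known after the query.

Define the \emph{ideal run} by always answering with this formula. In the ideal run, the unknown secrets stay independent and uniform given the past. Since $\|\nabla\Lambda\|<1$, a given point violates blindness at a given unknown key with probability at most $1/(D\delta^2a_g^2)$. There are at most $NK+1$ points, and the number of keys does not depend on $D$. For large $D$, all points of the ideal run are therefore blind with probability at least $3/4$.

Each query of block $s$ exposes at most $2m$ fresh coins of live keys of stage $s$. After padding with dummy coins, the weight learned in block $s$ is at most a sum $W_s$ of independent weighted Bernoulli variables, with weights at most $1/m$. By \eqref{eq:a}, \eqref{eq:ell} and $\sum_g(a_g^2+p_ga_g)\le2$,
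\begin{align*}
\E W_s\le\sum_g2Np_g\nu_g\,q_g\,\frac{a_g^2\ell_g}{Z_s}
&\le\frac{4C_1NA^3}{\sigma^2L_0Z_s}\sum_g\frac{\nu_ga_g^3}{p_g^2}\,(a_g^2+p_ga_g)\\
&\le\frac{48C_1NA^3\Gamma_s}{\sigma^2L_0Z_s}=384\,C_0C_1c^2\le\frac1{64}
\end{align*}
for small $c$. Also $\operatorname{Var}W_s\le1/(64m)$. Chebyshev's inequality gives $\Pr(W_s\ge1/32)\le64/m=1/(4S)$.

With probability at least $1/2$, all points are blind and all $W_s<1/32$. On this event, the true and ideal runs coincide, by induction over the queries. The output then has $\pi_S<1/32$. By \eqref{eq:large}, $\E\|\nabla F(\hat\bw)\|^2\ge A^2/128$ on average over the secrets, and hence for some fixed choice of them. The theorem follows with $c_*=c/128$. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

(a) By the definition of $\Delta_R$,
\[
\frac{L\Delta_RR}{K_R}=\frac{\sigma^2}{NR}=\sigma\sqrt{\frac{L\Delta_R}{NK_R}} .
\]
Now apply Theorems~\ref{thm:upper} and~\ref{thm:lower}.

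(b) Give $\{0,\dots,K-1\}$ the uniform probability measure. Let $e_j^{(i)}$ be the activity indicator of worker $j$, averaged over each frame of length $2^iB$. The differences $e_j^{(i)}-e_j^{(i+1)}$ are orthogonal in $L^2$, and their squared norms sum to at most one. With $u=\log_2(4T)$ and $D_i=\sum_j\|e_j^{(i)}-e_j^{(i+u)}\|_{L^2}^2$, it follows that $\sum_iD_i\le Nu$.

Take $R=2^iB$. Every frame average is at least $1/B$. In an unsteady block, some worker thus has two frame averages that differ by more than $1/B$. One of them is more than $1/(2B)$ from the block average. The fraction of unsteady blocks is therefore at most $16TB^2D_i$.

If $D_i\le1/(64TB^3)$, this fraction is at most $1/(4B)$. Since $H/B\le\Gamma(n^s)\le2H$, the unsteady blocks then contribute at most $K/(2B)\le K_R/2$, so $R$ is regular. At most $64NTB^3u$ indices $i$ violate this bound on $D_i$. \qed

\subsection{Proof of Corollary~\ref{cor:phases}}

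Take $T=N^2B$ and a multiple $R$ of $B$ with $R=(2+o(1))\,\sigma\sqrt{K_*/(NL\Delta)}$. Since $K/B\le K_*\le2K$, both $R$ and $H$ grow like $\sqrt K$. The conditions of both theorems hold for large $K$.

Round the horizon to a multiple of $H$. Round down for the upper bound. Round up for the lower bound, extending the schedule in any way that satisfies Assumption~\ref{as:2}. At most $P$ blocks are not contained in a single phase, and they contribute $\mathcal O(PH)=o(K_*)$. For large $K$, every other block is steady and has $\Gamma(n^s)=(1+o(1))H\,\Gamma(r^{(p)})$, uniformly in $s$. Thus $K_R$ and $\Kst$ both equal $(1+o(1))K_*$, and $\Delta_R=(1/4+o(1))\Delta$. Corollary~\ref{cor:minimax}(a) applies. \qed

\subsection{Auxiliary Lemmas}

\begin{lemma}[{\cite[Lemmas 3 and 5]{noot}}]\label{lem:mix}
Consider doubly stochastic matrices with positive diagonals and all positive entries at least $\beta$, whose graphs satisfy Assumption~\ref{as:2}. Applying the $B$ matrices of one window to $x\in\R^N$ multiplies $\sum_j(x_j-\bar x)^2$ by at most $1-\beta/(2N^2)$.
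\end{lemma}

Applied to each coordinate, this shows that a frame of averaging multiplies $(\sum_j\|\bw_j-\bar\bw\|^2)^{1/2}$ by at most $\exp(-\beta R/(4BN^2))$.

\begin{lemma}\label{lem:filter}
For $\alpha\in(0,1]$, let $\cF_\alpha$ map $(\bg^{-1},\dots,\bg^{T-1})$ to $(\bmo^0,\dots,\bmo^{T-1})$ by \eqref{eq:filter}, with $\bu^{-1}=\bv^{-1}=\bg^{-1}$.

\textup{(i)} We have $\bmo^t=\sum_{i=0}^t\kappa_{t-i}\bg^i+\theta_t\bg^{-1}$, where $|\theta_t|\le1$ and $\sum_t\kappa_t^2\le4\alpha$. Convolution with $\kappa$ has norm at most $2$ on $\ell^2$.

\textup{(ii)} Suppose that $\sum_{t=0}^{T-1}\|\bh_j^t-\bh_j^{t-1}\|^2\le D^2$ for all $j\in[N]$. Let $\be_j=\cF_{\alpha_j}\bh_j-\bh_j$ and $Q=N^{-2}\sum_{i,j}(\alpha_i+\alpha_j)^{-2}$. Then
\[
\sum_{t=0}^{T-1}\|\bar\be^t\|^2\le QD^2,\qquad \frac1N\sum_j\sum_{t=0}^{T-1}\|\be_j^t\|^2\le NQD^2 .
\]
\end{lemma}

\begin{proof}
Let $E(\zeta)=\alpha/(1-(1-\alpha)\zeta)$. The generating function of $\kappa$ is $E(2-E)=1-(1-E)^2$. For $|\zeta|=1$ and $x=|1-\zeta|$,
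\[
|E|^2=\frac{\alpha^2}{\alpha^2+(1-\alpha)x^2}\le1,\qquad
|1-E|^2=\frac{(1-\alpha)^2x^2}{\alpha^2+(1-\alpha)x^2}\le\frac{x^2}{\alpha^2+x^2}.
\]

(i) We get $|E(2-E)|\le2|E|\le2$, which bounds the convolution. Parseval's identity gives $\sum_t\kappa_t^2\le4\sum_t\alpha^2(1-\alpha)^{2t}\le4\alpha$. Solving \eqref{eq:filter} with zero inputs for $t\ge0$ gives $\theta_t=(1-\alpha)^{t+1}(1-\alpha(t+1))$. So $|\theta_t|\le\sup_{y\ge0}e^{-y}|1-y|=1$.

(ii) Extend each $\bh_j$ by its last value. The filter preserves constant sequences. Hence $\be_j$ is obtained from the increments of $\bh_j$ by the transfer function $-(1-E_j)^2/(1-\zeta)$, whose modulus is at most $x/(\alpha_j^2+x^2)$. By Cauchy--Schwarz,
\[
(\alpha_i^2+x^2)(x^2+\alpha_j^2)\ge x^2(\alpha_i+\alpha_j)^2 .
\]
Parseval's identity now gives
\[
\Big|\sum_{t\ge0}\langle\be_i^t,\be_j^t\rangle\Big|\le\frac{D^2}{(\alpha_i+\alpha_j)^2}.
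\]
Summing over all pairs gives the first claim. Summing over $i=j$ gives the second.
\end{proof}

\begin{lemma}\label{lem:gamma}
The function $\Gamma$ is nondecreasing in each coordinate and homogeneous of degree one, and
\[
\min_jn_j\le\Big(\frac1N\sum_jn_j^{-1}\Big)^{-1}\le\Gamma(n)\le2\max_jn_j .
\]
\end{lemma}

\begin{proof}
Monotonicity and homogeneity are immediate. The last inequality follows from $\frac1N\sum_j(j/N)^{1/3}\ge3/4$. Let $\mu=\frac1N\sum_jn_j^{-1/2}$. The ordering gives $(j/N)\,n_{(j)}^{-1/2}\le\mu$, so $(j/N)^{1/3}n_{(j)}^{-2/3}\le\mu^{1/3}n_{(j)}^{-1/2}$. Averaging over $j$ gives $\Gamma(n)\ge\mu^{-2}$. Finally, $\mu^2\le\frac1N\sum_jn_j^{-1}$ by Jensen's inequality.
\end{proof}

\end{document}
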